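\documentclass[journal,twoside]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{cite}

\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\tP}{\tilde{P}}
\newcommand{\tK}{\tilde{K}}

\begin{document}
\title{A Short Analysis of Damped Off-Policy Optimal Control Algorithms for Discrete-Time Linear Systems via an Eigenvector Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Policy iteration for the linear quadratic regulator has to start from a stabilizing gain. Li and Dong avoid this requirement by multiplying the system by a small damping factor and raising the factor after each policy improvement. For positive definite weights and noise-free data satisfying a rank condition, they show that the closed-loop spectral radius stays below the reciprocal of the factor, and that, once the factor reaches one, their two off-policy algorithms converge to the optimal controller. In this paper, a short self-contained proof of this result is given for every step size that the algorithms allow. First, one scalar inequality on an eigenvector justifies the model-based and the model-free step rules together. Then, one comparison of coefficients identifies both data-based algorithms with the model-based iteration. Finally, the factor is shown to reach one in finitely many steps if the system is stabilizable and each step lies between two fixed proper fractions of its model-free upper bound. An example shows that this can fail for arbitrary admissible steps.
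\end{abstract}

\section{Introduction}
\subsection{Background}
Policy iteration (PI) solves the algebraic Riccati equation (ARE) of a discrete-time (DT) linear system through a sequence of Lyapunov equations. Hewer \cite{hewer} proved that it converges from every stabilizing gain. In off-policy reinforcement learning, each Lyapunov equation is replaced by a regression on one fixed batch of data. The unknown of the regression is either the value function \cite{jiang,kiumarsi} or the $\mathcal{Q}$-function \cite{lopez}.

A stabilizing gain is hard to supply when the model is unknown. Li and Dong \cite{lidong} therefore run PI on the damped pair $(\gamma A,\gamma B)$, which the zero gain stabilizes for small $\gamma$, and increase $\gamma$ by an explicit rule. Their main result \cite[Thms.~3 and 4]{lidong} states that every gain $K$ so produced satisfies $\rho(A-BK)<1/\gamma$, and that ordinary off-policy PI or $\mathcal{Q}$-learning, started when $\gamma\geq1$, converges to the optimal solution.

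\subsection{Motivation}
The proof in \cite{lidong} has three layers. Hewer's theorem is quoted at each damping level to justify a model-based step rule. The model-free rule is then treated by solving an auxiliary Lyapunov equation, for the new gain at the old damping level, and comparing its solution with the current value matrix by Hewer's theorem again. Lastly, six lemmas and two appendices connect the regressions with the model. The auxiliary solution is never computed by the algorithms, which suggests that the analysis can do without it. In addition, \cite[Remark~2]{lidong} asserts without proof that $\gamma$ reaches one. Our aim is a direct proof that also determines a natural condition for this last claim.

\subsection{Related Work}
Earlier results fall into two groups. The first deforms the system during PI. Lamperski \cite{lamperski} did so with a discount factor, and Chen {\it et al.} \cite{chen} with a shift in continuous time. The work closest to \cite{lidong} is the scaling PI of Pang {\it et al.} \cite{pang} for controllable systems. They use the current value matrix as a Lyapunov function at the old scale, but their model-free rule is also proved through the auxiliary equation and Hewer's theorem. Their termination argument uses the smallest increment made so far, which is not a uniform lower bound. For continuous-time stochastic systems, Cao {\it et al.} \cite{cao} again use an auxiliary equation, and prove termination assuming that the value matrices stay bounded. Handwerker {\it et al.} \cite{handwerker} give a termination result for a homotopy initialization in stochastic differential games. The second group uses policy gradients. Perdomo {\it et al.} \cite{perdomo} and Zhao {\it et al.} \cite{zhao} bound the number of discount updates, but they control the cost by an inner optimization loop, whereas \cite{lidong} makes one improvement per update.

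The tools used below are classical. Testing a Lyapunov inequality on an eigenvector is the textbook proof of Stein's stability criterion \cite{lancaster}, and spectral bounds in terms of a value matrix are well known; see, e.g., \cite[Lemma~3]{rodriguez}. The monotone limit in Lemma~\ref{lem:pi} is Hewer's argument, and rank conditions on quadratic data go back at least to \cite{jiang}. Section~\ref{sec:finite} borrows the comparison of a PI step with a value iteration step (see, e.g., \cite{lee}) and Kalman's idea of bounding a cost by steering the state to zero \cite{kalman}.

\subsection{Contribution}
Theorems 1--4 of \cite{lidong} are proved under their original hypotheses: positive definite weights, exact data of full rank, and arbitrary admissible steps. The key observation is that the model-free step rule can be read directly from the policy improvement inequality on an eigenvector. This merges the two stability theorems into one, and removes the auxiliary equation and the monotonicity of PI from the stability proof. The six lemmas on the regressions are replaced by one, which holds for every gain, stabilizing or not. No result of control theory is quoted; in particular, Hewer's theorem and the solvability of the ARE are proved along the way.

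As a separate addition, finite termination is proved for stabilizable systems when each step lies between two fixed fractions $0<a\leq b<1$ of its model-free bound. This covers the rule used in the simulations of \cite{lidong}.

\subsection{Organization}
Section~\ref{sec:pre} sets up the problem and proves the eigenvector inequality. Section~\ref{sec:model} treats the damped iteration. Section~\ref{sec:data} passes to data and completes the proof of the main result, Theorem~\ref{thm:main}. Section~\ref{sec:finite} adds finite termination, Section~\ref{sec:ex} gives an example, and Section~\ref{sec:con} concludes.

\subsection{Notation}
We write $\rho$ for the spectral radius, $\sigma_{\min}$ and $\sigma_{\max}$ for the extreme singular values, and $\|\cdot\|$ for the Euclidean or spectral norm. Real symmetric matrices are ordered as quadratic forms; such inequalities remain valid for the Hermitian forms on complex vectors. The vector $vecv(X)$ lists the monomials $X_pX_q$ with $p\leq q$. By convention, $c/0=+\infty$ for $c>0$.

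\section{Formulation and Preliminaries}\label{sec:pre}
\subsection{System and Cost}
The plant is
\begin{equation}\label{sys}
x(k+1)=Ax(k)+Bu(k),
\end{equation}
with $x\in\mathbb{R}^{n_x}$ and $u\in\mathbb{R}^{n_u}$. The cost to be minimized is $J=\sum_{k\geq0}r(x(k),u(k))$, where $r(x,u)=x^TQx+u^TRu$. Throughout, $Q>0$ and $R>0$. The associated ARE is
\begin{equation}\label{are}
P=Q+A^TPA-A^TPB(R+B^TPB)^{-1}B^TPA.
\end{equation}
The standing assumption of \cite{lidong}, stabilizability, will be needed only in Section~\ref{sec:finite}.
\begin{assumption}\label{ass}
Some gain $K$ satisfies $\rho(A-BK)<1$.
\end{assumption}

\subsection{Policy Evaluation and Policy Improvement}
Write $X=[x^T,u^T]^T$ and $x_+=Ax+Bu$. For a gain $K$, let
\[
A_K=A-BK,\quad S_K=Q+K^TRK,\quad E_K=\begin{bmatrix}I\\-K\end{bmatrix}.
\]
For $\gamma>0$ and symmetric $P$, define symmetric matrices $\cH_\gamma(P)$ and $\cT_{\gamma,K}(P)$ by
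\begin{gather*}
X^T\cH_\gamma(P)X=r(x,u)+\gamma^2x_+^TPx_+,\\
\cT_{\gamma,K}(P)=E_K^T\cH_\gamma(P)E_K=S_K+\gamma^2A_K^TPA_K.
\end{gather*}

{\it 1) Policy evaluation} solves the Lyapunov equation
\begin{equation}\label{eval}
P=\cT_{\gamma,K}(P).
\end{equation}
If $\rho(M)<1$, the series
\begin{equation}\label{series}
\cL_M(Y)=\sum_{k\geq0}(M^k)^TYM^k
\end{equation}
converges. The map $\cL_M$ preserves order and, by telescoping, is the inverse of $Y\mapsto Y-M^TYM$. Hence, if $\gamma\rho(A_K)<1$, then \eqref{eval} has the unique solution $P=\cL_{\gamma A_K}(S_K)\geq Q$.

{\it 2) Policy improvement} maps $P>0$ to the gain
\[
K^+=\cG_\gamma(P)=\gamma^2(R+\gamma^2B^TPB)^{-1}B^TPA.
\]
The strictly convex function $u\mapsto X^T\cH_\gamma(P)X$ has zero gradient at $u=-K^+x$. Therefore
\begin{equation}\label{min}
x^T\cT_{\gamma,K^+}(P)x=\min_u\,\{r(x,u)+\gamma^2x_+^TPx_+\}.
\end{equation}
If $P$ solves \eqref{eval}, the choice $u=-Kx$ in \eqref{min} gives
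\begin{equation}\label{improve}
\cT_{\gamma,K^+}(P)\leq P.
\end{equation}
Every stability claim in this paper follows from the next lemma.

\begin{lemma}\label{lem:eig}
If $P>0$ and $\cT_{\gamma,K}(P)\leq P$, then
\begin{equation}\label{eig}
\frac{1}{\rho(A_K)}\geq\gamma\sqrt{1+\frac{\sigma_{\min}(S_K)}{\sigma_{\max}(P-S_K)}}>\gamma.
\end{equation}
\end{lemma}

{\it Proof.}
We may assume $\rho(A_K)>0$. Take $A_Kv=\lambda v$ with $|\lambda|=\rho(A_K)$ and $\|v\|=1$. Put $s=\bar v^TS_Kv$ and $d=\bar v^T(P-S_K)v$. On $v$, the hypotheses read
\[
0<\gamma^2|\lambda|^2(d+s)\leq d,
\]
so $|\lambda|^{-2}\geq\gamma^2(1+s/d)$. Now use $s\geq\sigma_{\min}(S_K)>0$ and $0<d\leq\sigma_{\max}(P-S_K)$. $\Box$

The case $\gamma=1$ yields Hewer's theorem. It is needed only for the last phase of the algorithms.

\begin{lemma}\label{lem:pi}
Let $\rho(A-BK^0)<1$. The recursion $P^i=\cT_{1,K^i}(P^i)$, $K^{i+1}=\cG_1(P^i)$ is well defined, and every $K^i$ is stabilizing. The matrices $P^i$ decrease to the unique positive definite solution $P^*$ of \eqref{are}, and $K^i\to K^*=\cG_1(P^*)$. The feedback $u=-K^*x$ is stabilizing and minimizes $J$.
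\end{lemma}

{\it Proof.}
If $K^i$ is stabilizing, then $P^i\geq Q$ exists, and $M=A-BK^{i+1}$ has $\rho(M)<1$ by \eqref{improve} and Lemma~\ref{lem:eig}. Inequality \eqref{improve} says $S_{K^{i+1}}\leq P^i-M^TP^iM$, and applying $\cL_M$ gives $P^{i+1}\leq P^i$. So $P^i$ decreases to some $P^*\geq Q$. By continuity, $K^i\to K^*=\cG_1(P^*)$ and $P^*=\cT_{1,K^*}(P^*)$, which is \eqref{are}.

Let $P>0$ be any solution of \eqref{are}. By \eqref{min},
\[
x^TPx-x_+^TPx_+\leq r(x,u),
\]
with equality for the feedback $u=-\cG_1(P)x$, which is stabilizing by Lemma~\ref{lem:eig}. Since $Q>0$, every trajectory of finite cost tends to zero. Summing along such trajectories gives $\min J=x(0)^TPx(0)$, attained by this feedback. This also determines $P$ uniquely. $\Box$

\section{Model-Based Policy Iteration With Damping Coefficients}\label{sec:model}
Given positive damping coefficients $\tilde\beta,\alpha_0,\alpha_1,\ldots$, let $\gamma_j=\tilde\beta+\sum_{m=0}^j\alpha_m$. The iteration of \cite{lidong} is
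\begin{equation}\label{damped}
\tP^j=\cT_{\gamma_j,\tK^j}(\tP^j),\qquad \tK^{j+1}=\cG_{\gamma_j}(\tP^j).
\end{equation}
The next step is chosen by the model-based rule
\begin{equation}\label{rule1}
0<\alpha_{j+1}<\frac{1}{\rho(A-B\tK^{j+1})}-\gamma_j
\end{equation}
or by the model-free rule
\begin{equation}\label{rule2}
0<\alpha_{j+1}<\bar\alpha_j:=\gamma_j\sqrt{1+\eta_j}-\gamma_j,
\end{equation}
where
\[
\eta_j=\frac{\sigma_{\min}(S_{\tK^{j+1}})}{\sigma_{\max}(\tP^j-S_{\tK^{j+1}})}.
\]

\begin{theorem}\label{thm:model}
Let $\gamma_0\rho(A-B\tK^0)<1$, and let each step obey \eqref{rule1} or \eqref{rule2}. Then, for $j=0,1,2,\ldots$:
\begin{enumerate}
\item $\rho(A-B\tK^j)<1/\gamma_j$, and $\tP^j$ exists, is unique and is positive definite.
\item The interval \eqref{rule2} is nonempty and is contained in \eqref{rule1}. Both are bounded whenever $\rho(A-B\tK^{j+1})\neq0$.
\end{enumerate}
\end{theorem}

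{\it Proof.}
Suppose $\gamma_j\rho(A-B\tK^j)<1$, as is true for $j=0$. Then \eqref{series} gives the unique $\tP^j\geq Q$. By \eqref{improve}, Lemma~\ref{lem:eig} applies to $(\gamma_j,\tK^{j+1},\tP^j)$, and \eqref{eig} becomes
\[
\gamma_j<\gamma_j+\bar\alpha_j\leq1/\rho(A-B\tK^{j+1}).
\]
This is 2). Either rule now gives $\gamma_{j+1}\rho(A-B\tK^{j+1})<1$, which completes the induction. $\Box$

\begin{remark}
Theorem~\ref{thm:model} contains \cite[Thms.~1 and 2]{lidong}. There, $\tK^0=0$ and $\tilde\beta=1/\rho(A)-\beta$ with $1/\rho(A)>\beta>\alpha_0>0$, so that $\gamma_0\rho(A)<1$. The boundedness statement in \cite[Thm.~1]{lidong} is the finiteness, at each step, of the endpoint in \eqref{rule1}; the denominator is tacitly taken to be nonzero there.
\end{remark}

\section{Model-Free Policy Iteration and $\mathcal{Q}$-Learning}\label{sec:data}
\subsection{Policy Evaluation From Collected Data}
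Samples $(x,u,x_+)=(x(k),u(k),x(k+1))$ of \eqref{sys} are recorded at times $k_0,\ldots,k_s$. Let
\[
\Gamma=[vecv(X(k_0)),\ldots,vecv(X(k_s))]^T.
\]
The data are required to satisfy
\begin{equation}\label{rank}
rank(\Gamma)=N:=\tfrac12(n_x+n_u)(n_x+n_u+1).
\end{equation}
Both rank conditions of \cite{lidong} are equivalent to \eqref{rank}, because their data matrices have the columns of $\Gamma$ up to order and repetition.

Fix $\gamma$ and $K$. The off-policy PI algorithm of \cite{lidong} imposes at every sample the equation
\begin{equation}\label{reg1}
\begin{aligned}
&x_+^TPx_+-\gamma^{-2}x^T(P-S_K)x\\
&\quad=2x^TL_1(u+Kx)+u^TL_2u-x^TK^TL_2Kx
\end{aligned}
\end{equation}
in the unknowns $P=P^T$, $L_1$ and $L_2=L_2^T$. The $\mathcal{Q}$-learning algorithm imposes
\begin{equation}\label{reg2}
X^THX=r(x,u)+\gamma^2x_+^TE_K^THE_Kx_+
\end{equation}
in the unknown $H=H^T$, and sets $P=E_K^THE_K$. The stacked equations are solved by least squares.\footnote{We use the scalar equations of \cite{lidong}. To agree with them, the stacked forms printed there need $\tK^{jT}\otimes I$ in place of $I\otimes\tK^{jT}$ (likewise for $K^i$), and $-\tK^j$ in place of $\tK^j$ in the vector $z(k+1)$.} The new gains are, respectively,
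\begin{equation}\label{gain}
\gamma^2(R+\gamma^2L_2)^{-1}L_1^T\quad\text{and}\quad H_{uu}^{-1}H_{ux},
\end{equation}
where $H$ is partitioned in the same way as $X$.

\begin{lemma}\label{lem:data}
Let \eqref{rank} hold, and let $\gamma>0$ and $K$ be arbitrary. The solutions of \eqref{reg1} are exactly the triples $(P,A^TPB,B^TPB)$, and those of \eqref{reg2} are exactly the matrices $\cH_\gamma(P)$, where $P$ runs over the symmetric solutions of \eqref{eval}. Each regression has full column rank if and only if it has exactly one solution.
\end{lemma}

{\it Proof.}
Substitute $x_+=Ax+Bu$. In either equation, the difference of the two sides is then a quadratic form in $X$. Its $N$ coefficients form an affine function $\Lambda\theta-w$ of the vector $\theta$ of $N$ scalar unknowns, and the stacked system is $\Gamma\Lambda\theta=\Gamma w$. Since $\Gamma$ is injective and $\Lambda$ is square, the last claim follows. Also, the equation holds at the samples if and only if $\Lambda\theta=w$, that is, if and only if it holds for all $(x,u)$.

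In \eqref{reg1}, the terms containing $u$ agree if and only if $L_1=A^TPB$ and $L_2=B^TPB$. The difference of the two sides is then independent of $u$, and at $u=-Kx$ it equals $\gamma^{-2}x^T(\cT_{\gamma,K}(P)-P)x$.

Equation \eqref{reg2} says that $H=\cH_\gamma(P)$ with $P=E_K^THE_K$. Given the first relation, the second is \eqref{eval}. $\Box$

\subsection{The Overall Algorithms and Their Convergence}
Algorithm~\ref{alg} states both algorithms of \cite{lidong}. Phase~3 is left running, since the result concerns its limit.

\begin{algorithm}[!h]
\caption{Damped Off-Policy PI and $\mathcal{Q}$-Learning \cite{lidong}}\label{alg}
\begin{algorithmic}
\STATE {\bf Input:} Data satisfying \eqref{rank}, a number $\alpha_0>0$, positive numbers $\tilde\beta_z$ decreasing to zero, and one of the regressions \eqref{reg1}, \eqref{reg2}. Put $\tK^0=0$.
\STATE {\bf Phase 1:} For $z=0,1,\ldots$, try $(\gamma,K)=(\tilde\beta_z+\alpha_0,0)$. Accept $\tilde\beta=\tilde\beta_z$ as soon as the regression has full column rank and returns $P>0$ (respectively, $H>0$).
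\STATE {\bf Phase 2:} For $j=0,1,\ldots$, solve the regression at $(\gamma_j,\tK^j)$ for $\tP^j$, obtain $\tK^{j+1}$ from \eqref{gain}, and pick $\alpha_{j+1}$ in \eqref{rule2}. When $\gamma_{j+1}\geq1$, stop and put $K^0=\tK^{j+1}$.
\STATE {\bf Phase 3:} For $i=0,1,\ldots$, solve the regression at $(1,K^i)$ for $P^i$ (and $H^i$), and obtain $K^{i+1}$ from \eqref{gain}.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
Let $Q>0$, $R>0$, let \eqref{rank} hold, and let $\alpha_0$ be small enough that $\alpha_0\rho(A)<1$. For either regression and any steps obeying \eqref{rule2}:
\begin{enumerate}
\item Phase 1 ends, and then $\gamma_0\rho(A)<1$.
\item Every step of Phase 2 is well defined and
\[
\rho(A-B\tK^{j+1})<1\Big/\Big(\tilde\beta+\sum_{m=0}^{j+1}\alpha_m\Big).
\]
In particular, if Phase 2 stops, its output stabilizes \eqref{sys}.
\item From this output, Phase 3 is well defined, $P^i\to P^*$ and $K^i\to K^*$. For $\mathcal{Q}$-learning, also $H^i\to H^*=\cH_1(P^*)$.
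\end{enumerate}
\end{theorem}

{\it Proof.}
Whenever $\gamma\rho(A_K)<1$, equation \eqref{eval} has a unique solution $P$, and $P>0$. By Lemma~\ref{lem:data}, least squares then returns $(P,A^TPB,B^TPB)$ or $\cH_\gamma(P)>0$, and both gains in \eqref{gain} equal $\cG_\gamma(P)$.

Thus Phase 1 accepts at the latest when $(\tilde\beta_z+\alpha_0)\rho(A)<1$, which holds for large $z$. Conversely, an accepted trial gives a solution $P>0$ of \eqref{eval} by Lemma~\ref{lem:data}, so $\gamma_0\rho(A)<1$ by Lemma~\ref{lem:eig}. By induction, Phase 2 is the iteration of Theorem~\ref{thm:model}, and Phase 3 is that of Lemma~\ref{lem:pi}, with $H^i=\cH_1(P^i)$. This proves 2) and 3). $\Box$

\begin{remark}
Theorem~\ref{thm:main} contains \cite[Thms.~3 and 4]{lidong}, so the proof of the main result is complete. Like those theorems, it describes what happens until and after the threshold $\gamma_{j+1}\geq1$ is met. Whether it is met is a further question, which is taken up next.
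\end{remark}

\section{Finite Termination of the Damping Phase}\label{sec:finite}
The steps can shrink if $\tP^j$ grows, and $\tP^j$ need not decrease while $\gamma_j$ increases. We first bound $\tP^j$ on the reachable subspace, and then use the fact that the rest of the state decays at a rate independent of the gain.

\begin{theorem}\label{thm:finite}
Let Assumption~\ref{ass} hold and $\gamma_0\rho(A-B\tK^0)<1$. Suppose that, for constants $0<a\leq b<1$, all steps in \eqref{damped} satisfy
\begin{equation}\label{frac}
a\bar\alpha_j\leq\alpha_{j+1}\leq b\bar\alpha_j.
\end{equation}
Then $\gamma_j\geq1$ for some $j$. In particular, Phase 2 of Algorithm~\ref{alg} stops when its steps satisfy \eqref{frac}.
\end{theorem}

{\it Proof.}
Suppose that $\gamma_j<1$ for all $j$. Put $q=\sigma_{\min}(Q)$, $c=1/(1-b)$ and $\epsilon_j=\gamma_{j+1}^2/\gamma_j^2-1$. The function $2t+t^2$ equals $\epsilon_j$ at $t=\alpha_{j+1}/\gamma_j$ and $\eta_j$ at $t=\bar\alpha_j/\gamma_j$. Also, $\epsilon_j\leq(\gamma_{j+1}^2-\gamma_j^2)/\gamma_0^2$. Hence
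\begin{equation}\label{eps}
a^2\eta_j\leq\epsilon_j\leq b\eta_j,\qquad \sum_{j\geq0}\epsilon_j\leq\gamma_0^{-2}.
\end{equation}
Since $\eta_j\geq q/\|\tP^j\|$, a contradiction follows once $\tP^j$ is shown to be bounded.

Fix $j$ and write $K=\tK^{j+1}$, $M=\gamma_{j+1}A_K$ and $U=\cT_{\gamma_j,K}(\tP^j)$. By \eqref{improve}, $U\leq\tP^j$. So $M^TUM\leq M^T\tP^jM=(1+\epsilon_j)(U-S_K)$, and
\[
S_K\leq U-M^TUM+\epsilon_j(\tP^j-S_K).
\]
By Theorem~\ref{thm:model}, $\rho(M)<1$. Applying $\cL_M$ gives
\begin{equation}\label{rec}
\tP^{j+1}\leq U+\epsilon_j\cL_M(\tP^j-S_K).
\end{equation}
We use \eqref{rec} twice.

{\it 1) The reachable subspace.}
By \eqref{eps}, $\epsilon_j(\tP^j-S_K)\leq bS_K$. The last term of \eqref{rec} is thus at most $b\tP^{j+1}$, and $\tP^{j+1}\leq cU$. With \eqref{min} and $\gamma_j<1$, this gives
\begin{equation}\label{vi}
x^T\tP^{j+1}x\leq c\,[r(x,u)+x_+^T\tP^jx_+]
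\end{equation}
for all $x$, $u$ and $j$. Let $\cV$ be the range of $[B,AB,\ldots,A^{n_x-1}B]$, which is $A$-invariant by the Cayley--Hamilton theorem. If $y\in\cV$, then $A^{n_x}y\in\cV$, so some input sequence depending linearly on $y$ steers $y$ to zero in $n_x$ steps. Applying \eqref{vi} $n_x$ times along this trajectory gives a constant $c_1$, independent of $j$, such that
\begin{equation}\label{reach}
y^T\tP^jy\leq c_1\|y\|^2,\qquad y\in\cV,\quad j\geq n_x.
\end{equation}

{\it 2) The whole space.}
Let $j\geq n_x$ and let $\Pi$ be the orthogonal projector onto $\cV^\perp$. Splitting $x=(I-\Pi)x+\Pi x$ and using \eqref{reach}, we get
\begin{equation}\label{split}
\tP^j\leq2c_1I+2\|\tP^j\|\Pi.
\end{equation}
Since $\Pi A^kB=0$ for all $k\geq0$, induction gives $\Pi(A-BF)^k=\Pi A^k$ for every gain $F$. A stabilizing $F$ shows that $c_2=\sum_{k\geq0}\|\Pi A^k\|^2$ is finite. Taking $F=K$ and using $\gamma_{j+1}<1$ then gives $\cL_M(\Pi)\leq c_2I$. Moreover, $q\cL_M(I)\leq\cL_M(S_K)=\tP^{j+1}\leq c\tP^j$. Inserting these bounds and \eqref{split} into \eqref{rec} yields
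\[
\|\tP^{j+1}\|\leq\big[1+2(cc_1/q+c_2)\epsilon_j\big]\|\tP^j\|.
\]
As $\sum_j\epsilon_j<\infty$, the sequence $\tP^j$ is bounded. $\Box$

\begin{remark}
The simulations in \cite{lidong} use \eqref{frac} with $a=b$. Condition \eqref{frac} presupposes $\bar\alpha_j<\infty$, which holds unless $A=0$. Indeed, let $K=\tK^{j+1}$. If $\tP^j=S_K$, then \eqref{improve} forces $A_K=0$. Hence $RK=\gamma_j^2B^T\tP^jA_K=0$, and so $A=0$.
\end{remark}

\begin{remark}
For $\delta>0$, replacing $(A,B,\gamma_j)$ by $(\delta A,\delta B,\gamma_j/\delta)$ changes neither \eqref{damped} nor \eqref{frac}. So, under \eqref{frac}, a threshold $\gamma_j\geq\delta$ is reached if and only if some gain has $\rho(A-BK)<1/\delta$. Sufficiency is Theorem~\ref{thm:finite}, and necessity is Theorem~\ref{thm:model}.
\end{remark}

\section{Example}\label{sec:ex}
Take the scalar system $A=2$, $B=Q=R=1$, with $\tK^0=0$ and $\gamma_0^2=1/8$. It shows that two side remarks of \cite{lidong} need qualification.

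\subsection{Comparison of the Two Step Rules}
Here $\tP^0=2$ and $\tK^1=2/5$. Rule \eqref{rule2} requires $\gamma_1^2<25/84$, while \eqref{rule1} requires only $\gamma_1^2<25/64$. The two rules are called equivalent in \cite[Remark~5]{lidong}, but in general only the inclusion in Theorem~\ref{thm:model} holds. Nothing more is needed.

\subsection{Admissible Steps That Never Stabilize}
The steps
\[
\alpha_{j+1}=\min\{\bar\alpha_j/2,\;2^{-j-2}(6^{-1/2}-8^{-1/2})\}
\]
obey \eqref{rule2} and keep $\gamma_j^2<1/6$. If $0\leq\tK^j<1$, then
\[
\tP^j=\frac{1+(\tK^j)^2}{1-\gamma_j^2(2-\tK^j)^2}<6,
\]
so $\tK^{j+1}=2\gamma_j^2\tP^j/(1+\gamma_j^2\tP^j)$ again lies in $[0,1)$. Thus $A-B\tK^j>1$ for every $j$. The termination claim in \cite[Remark~2]{lidong} therefore needs some lower bound on the steps, such as the one in \eqref{frac}.

\section{Conclusion}\label{sec:con}
The stability and convergence theorems of Li and Dong follow from the policy improvement inequality tested on an eigenvector, a monotone limit, and a comparison of the coefficients of two quadratic forms. For stabilizable systems and steps satisfying \eqref{frac}, the damping phase has also been shown to be finite. As in \cite{lidong}, the analysis assumes positive definite weights and exact data of full rank. Whether Theorem~\ref{thm:finite} remains true when $\alpha_{j+1}/\bar\alpha_j$ may approach one is not decided here.

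\end{document}
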